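# A FIRST-ORDER CRITERION, SHARP UP TO A LOGARITHM, FOR CONCENTRATION UNDER ALL PRODUCT MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, the best Chernoff-type deviation inequality that a bounded function of $n$ variables satisfies uniformly over all product measures. No convexity or smoothness is assumed. If the first-order Hoeffding projection has bounded variance under every product measure, then the function is subgaussian, with a loss of order $\sqrt{\log n}$ that cannot be avoided. More generally, at every level of deviation it suffices to compare the means of the function under pairs of product measures. Inside the logarithm, the dimension may be replaced by the degree, or by a ratio involving the constant of the entropy method. We also give a two-sided estimate for a single measure on the discrete cube, under bounds on its covariances and on the ratios of its weights.

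## 1. Introduction. A criterion for Gaussian deviations

Talagrand (1988) discovered that a convex Lipschitz function of bounded independent variables has Gaussian tails in every dimension. Ledoux (1996) obtained the upper tail from the tensorization of entropy, assuming only convexity in each variable. His argument applies to any bounded measurable function $f$ on a product $\Omega=\Omega_1\times\cdots\times\Omega_n$ (see Boucheron, Lugosi and Massart (2013), Chapter 6). Set

$$L(f)^2=\sup_{x\in\Omega}\sum_{i=1}^n\Big(f(x)-\inf_{y_i}f(x_1,\dots,y_i,\dots,x_n)\Big)^2 .$$

Then, for every product probability measure $P$ and every $t\ge0$,

$$P\Big(f\ge\int f\,dP+t\Big)\le e^{-t^2/2L(f)^2}.\tag{1.1}$$

A notable feature of (1.1) is that it holds for all product measures at once. Its hypothesis, however, is far from necessary. The parity function on $\{-1,1\}^n$ is bounded by $1$, although $L=2\sqrt n$. The moment inequalities of Boucheron, Bousquet, Lugosi and Massart (2005) likewise provide sufficient conditions. Converses are known for the variance, see Bousquet and Houdré (2019).

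This paper asks which functions satisfy a deviation inequality under all product measures. The answer, up to a logarithm, depends only on how the mean $F(P)=\int f\,dP$ varies with the product measure $P$.

Throughout, $f$ is bounded, measurable and not constant, $\mathcal P$ is the set of product probability measures $P=P_1\otimes\cdots\otimes P_n$ on $\Omega$, and $K$ is a numerical constant that may change from line to line. Let $f_i^P(x_i)$ be the integral of $f$ with respect to all the factors of $P$ except the $i$-th. Define

$$B(f)^2=\sup_{P\in\mathcal P}\sum_{i=1}^n\operatorname{Var}_{P_i}(f_i^P),\qquad V(f)^2=\sup_{P\in\mathcal P}\operatorname{Var}_P(f).$$

The sum in $B(f)$ is the variance of the projection of $f$ on sums of functions of one variable (Hájek (1968)). It is also the Cramér–Rao lower bound for the variance of $f$ in the model $\mathcal P$. Let $G(f)$ be the least constant such that

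$$\int e^{\lambda(f-F(P))}dP\le e^{\lambda^2G(f)^2/2}\qquad\text{for all }\lambda\in\mathbb R,\ P\in\mathcal P .$$

Finally, $\deg f\le n$ is the least $d$ such that $f$ is a sum of bounded measurable functions of at most $d$ variables each.

**Theorem 1.1.** *With $N=\min\big(\deg f,\ L(f)/B(f)\big)$,*

$$B(f)\le V(f)\le G(f)\le K\,B(f)\sqrt{\log(e+N)}.$$

Thus a classical lower bound on the variance controls both tails from above. Ledoux turned from Poincaré to logarithmic Sobolev inequalities because the former only lead to exponential integrability. Theorem 1.1 shows that a variance bound valid under *every* product measure does give Gaussian tails, at the price of a logarithm. For a chaos of order $d$, this price is $\sqrt{\log(e+d)}$ in any dimension.

Since $B\le V\le L$ by the inequality of Efron and Stein (1981), the theorem also contains (1.1), up to a numerical constant. The quantity $L$ now enters only through its logarithm. Some loss is necessary: each of the ratios $V/B$ and $G/V$ can be of order $\sqrt{\log n}$ (Proposition 3.1).

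The same principle holds for tails that are not Gaussian. Let $H(\nu|P)$ denote relative entropy. For $u>0$, set

$$\Delta(u)=\sup\Big\{\Big|\int f\,d\nu-F(P)\Big|\ ;\ P\in\mathcal P,\ H(\nu|P)\le u\Big\},$$

where $\nu$ is an arbitrary probability measure on $\Omega$. By the usual duality, $\Delta(u)$ is the best bound at level $e^{-u}$ that Laplace transforms give uniformly over $\mathcal P$. In particular, taking for $\nu$ a conditioned measure shows that

$$P\big(|f-F(P)|>\Delta(u)\big)\le2e^{-u},\qquad P\in\mathcal P.\tag{1.2}$$

Let $m(u)$ be the same supremum restricted to *product* measures $\nu$.

**Theorem 1.2.** *Let $u\ge1$ and $T\ge\log(e+N)$, where $N=\min\big(n/u,\ \deg f,\ uL(f)^2/m(u)^2\big)$. Then*

$$m(u)\le\Delta(u)\le K\,T\,m(u/T).$$

*In particular, $\Delta(u)\le K\log(e+n/u)\,m(u)$.*

Restricting $\nu$ to product measures is the mean-field approximation. For a fixed $P$, it was justified by Chatterjee and Dembo (2016), Eldan (2018), Austin (2019) and Augeri (2021) when the gradients of $f$ have low complexity. Theorem 1.2 makes no such assumption. In exchange, it loses a logarithm and takes the worst case over $P$.

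The proof moves $P$ towards a point mass along a martingale of product measures. This is a localization scheme in the sense of Eldan (2013) and Chen and Eldan (2022). Eldan and Shamir (2022) used localization to derive concentration on the cube from information on linear tilts. A walk of logarithmic length towards the vertices also appears in Chattopadhyay, Hatami, Hosseini and Lovett (2019). The main point here is a step which, whatever the factors $P_i$, makes definite progress and satisfies a dimension-free transportation inequality in the Hellinger distance. There is also an analogy with complex analysis: $B$ behaves as a Bloch norm, $V$ as a BMO norm, and Theorem 1.1 as the integral means estimate of Makarov (1985).

Section 2 constructs the martingale. Section 3 removes the dimension from the logarithm and gives the examples. Section 4 treats a single, possibly dependent, measure on the cube. In the rest of this section, we reduce both theorems to one statement and draw two consequences.

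For $P,Q\in\mathcal P$, let $p_i,q_i$ be the densities of $P_i,Q_i$ with respect to $P_i+Q_i$, and set

$$h(P,Q)^2=\sum_{i=1}^n\int\big(\sqrt{p_i}-\sqrt{q_i}\big)^2 .$$

This defines a distance on $\mathcal P$, and $h(P,Q)^2\le H(Q|P)$.

**Proposition 1.3.** *Let $a\ge0$ and $b>0$ be such that*

$$|F(P)-F(Q)|\le a+b\,h(P,Q)\qquad\text{for all }P,Q\in\mathcal P.\tag{1.3}$$

*Let $u\ge1$ and $T=\log(e+N)$, where $N=\min\big(n/u,\ \deg f,\ L(f)^2/b^2\big)$. Then*

$$\Delta(u)\le K\big(aT+b\sqrt{Tu}\big).$$

Because of the term $a$, an approximate formula for the mean already gives a deviation inequality, provided that it is uniform over $\mathcal P$ and Lipschitz for $h$.

*Proof of Theorem 1.1.* Bessel's inequality gives $B\le V$, and expansion at $\lambda=0$ gives $V\le G$.

Join $P$ to $Q$ by the product measures $Q^t$, $0\le t\le\pi/2$, whose factors have densities $r_i=p_i\cos^2t+q_i\sin^2t$. Since $r_i\ge(p_i+q_i)\sin^2t\cos^2t$,

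$$\sum_i\int\frac{\dot r_i^2}{r_i}\le4\sum_i\int\frac{(p_i-q_i)^2}{p_i+q_i}\le8\,h(P,Q)^2.\tag{1.4}$$

We have $\frac d{dt}F(Q^t)=\sum_i\int f_i^{Q^t}\dot r_i$ and $\int\dot r_i=0$. By the Cauchy–Schwarz inequality, this derivative is at most $\sqrt8\,B\,h(P,Q)$ in absolute value. Hence

$$|F(P)-F(Q)|\le5B(f)\,h(P,Q).\tag{1.5}$$

Apply Proposition 1.3 with $a=0$ and $b=5B$. Together with (1.2), it gives

$$P\Big(|f-F(P)|>KB\sqrt{u\log(e+N)}\Big)\le2e^{-u},\qquad u\ge1.$$

For a centered variable, this tail bound implies the stated bound on the Laplace transform. $\square$

*Proof of Theorem 1.2.* Only the upper bound needs proof. Suppose first that $h(P,Q)\le r$, and let $M=\bigotimes_i\frac12(P_i+Q_i)$. Bounding the entropy of each factor by the $\chi^2$-divergence,

$$H(P|M)\le\sum_i\int\frac{(p_i-q_i)^2}{2(p_i+q_i)}\le r^2,$$

and similarly for $Q$. Therefore $|F(P)-F(Q)|\le2m(r^2)$.

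For arbitrary $P$ and $Q$, (1.4) shows that the path $Q^t$ has $h$-length at most $3h(P,Q)$. Cut it into at most $1+3h(P,Q)/r$ arcs of length at most $r$. This proves (1.3) with

$$a=2m(r^2),\qquad b=6m(r^2)/r .$$

Take $r^2=u/T\le u$. By (1.3), $m(u)\le a+b\sqrt u\le2b\sqrt u$, so that $L^2/b^2\le4uL^2/m(u)^2$. The logarithm in Proposition 1.3 is thus at most $KT$. Finally, $aT+b\sqrt{Tu}=8T\,m(u/T)$. $\square$

The first consequence is that concentration at one fixed probability improves by itself.

**Corollary 1.4.** *Suppose that for every $P\in\mathcal P$ there is an interval $I$ of length $1$ with $P(f\in I)\ge3/4$. Then, for every $P\in\mathcal P$ and $t\ge0$,*

$$P\big(|f-F(P)|\ge t\big)\le2\exp\Big(-\frac{t^2}{K\log(e+\deg f)}\Big).$$

*Proof.* We show that $V(f)\le K$, by the stopping argument of John and Nirenberg (1961) and Strömberg (1979). The hypothesis, applied to uniform measures on two neighboring points, shows that changing one coordinate changes $f$ by at most $1$.

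Let $M_k$ be the smallest median of $f$ given the first $k$ coordinates. Then $|M_{k+1}-M_k|\le1$ and $M_n=f$. The conditional measures are product measures, so $|f-M_k|\le1$ with conditional probability at least $3/4$.

Let $\tau$ be the first $k$ with $|M_k-M_0|>2$. Then $\frac34P(\tau\le n)\le P(|f-M_0|>1)\le\frac14$. Moreover $|M_\tau-M_0|\le3$ on $\{\tau\le n\}$. Restarting at $\tau$ and iterating, we get $P(|f-M_0|\ge3j)\le3^{-j}$ for all integers $j\ge1$. Hence $V(f)\le K$, and Theorem 1.1 applies. $\square$

The second consequence concerns transportation inequalities, in the spirit of Marton (1996). They need only be checked between product measures, even when the distance has no product structure.

**Corollary 1.5.** *Let $\Omega$ be finite and equipped with an arbitrary distance, and let $W_1$ be the associated Kantorovich distance. Set*

$$w(u)=\sup\{W_1(P,Q)\,;\ P,Q\in\mathcal P,\ H(Q|P)\le u\}.$$

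*Let $u\ge1$ and $T=\log(e+n/u)$. Then $W_1(\nu,P)\le KT\,w(u/T)$ for every $P\in\mathcal P$ and every $\nu$ with $H(\nu|P)\le u$.*

*Proof.* Every $1$-Lipschitz function satisfies $m\le w$. Apply Theorem 1.2 and Kantorovich–Rubinstein duality. $\square$

## 2. Iteration along a martingale of product measures

We begin the proof of Proposition 1.3. Fix $P\in\mathcal P$ and $\nu$ with $H(\nu|P)\le u$.

We may assume that the $\Omega_i$ are finite and that $P$ has full support. Indeed, $f$ is the bounded $P$-almost sure limit of its conditional expectations $\tilde f$ with respect to a sequence of finite product partitions, so that $\int\tilde f\,d\nu\to\int f\,d\nu$. Regard $\tilde f$ as a function on the product of the sets of non-null cells. A measure $Q_i$ on the cells of $\Omega_i$ lifts to $\sum_AQ_i(A)P_i(\cdot\,|A)$. This lifting preserves $h$ and the means, so $\tilde f$ satisfies (1.3). Furthermore $\deg\tilde f\le\deg f$, and $L(\tilde f)\le L(f)$ by Jensen's inequality. Passing to the cells does not increase the entropy of $\nu$.

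The one-dimensional ingredient is a transportation inequality on a star. For a finite set $S$, equip $S\times[0,1]$ with the pseudo-distance

$$\varrho\big((x,s),(y,t)\big)=\begin{cases}|s-t|&\text{if }x=y,\\ s+t&\text{if }x\ne y.\end{cases}$$

This is a family of unit segments joined at the origin. Let $W_2$ be the quadratic transportation distance for $\varrho$.

**Lemma 2.1.** *Let $\mu$ be any probability measure on $S$, and let $\lambda=\mu\otimes ds$. For every probability measure $\lambda'$ on $S\times[0,1]$,*

$$W_2(\lambda',\lambda)^2\le5H(\lambda'|\lambda).$$

*Proof.* Assume that the entropy is finite, and write $\lambda'(dx,ds)=v(x)\mu(dx)\lambda'_x(ds)$. Then $H(\lambda'|\lambda)=H_1+H_2$, where

$$H_1=\int(v\log v-v+1)\,d\mu,\qquad H_2=\int H(\lambda'_x|ds)\,v\,d\mu .$$

The uniform law on $[0,1]$ is the image of the standard Gaussian law under a $(2\pi)^{-1/2}$-Lipschitz map. The Gaussian transportation inequality of Talagrand (1996), applied on each segment, therefore gives $W_2(\lambda',v\mu\otimes ds)^2\le H_2/\pi$.

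Next we couple $v\mu\otimes ds$ with $\lambda$. On the segment indexed by $x$, set $\delta=|v-1|/\max(v,1)$. Starting from the outer end, match mass $\min(v,1)$ of the two measures by sending $1-y/v$ to $1-y$, for $0<y<\min(v,1)$. The displacement is at most $\delta$.

The unmatched mass on this segment is $|v-1|$, and it lies in $[0,\delta]$. After integration in $x$, the two measures have the same total unmatched mass. Couple these parts arbitrarily, and use $\varrho^2\le2s^2+2t^2$. The total cost is at most

$$\int\big(\min(v,1)+2|v-1|\big)\delta^2\,d\mu\le2\int\frac{(v-1)^2}{\max(v,1)}\,d\mu\le4H_1,$$

where the last step is Taylor's formula. Hence $W_2(\lambda',\lambda)^2\le\big(2\sqrt{H_1}+\sqrt{H_2/\pi}\big)^2\le5(H_1+H_2)$. $\square$

By the standard tensorization argument (Talagrand (1996)), the lemma holds with the same constant on a product of stars, for the cost $\sum_i\varrho^2$.

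We now describe one step of the martingale. Given $Q\in\mathcal P$, draw $\xi=(x_i,s_i)_{i\le n}$ with law $\Lambda_Q=\bigotimes_i(Q_i\otimes ds)$. Let $Q^\xi$ be the product measure with factors

$$Q_i^\xi=\cos^2\Big(\frac{\pi s_i}2\Big)Q_i+\sin^2\Big(\frac{\pi s_i}2\Big)\delta_{x_i}.$$

Three properties will be used. First, $\mathbb EQ_i^\xi=Q_i$. The factors are independent, so $\mathbb EF(Q^\xi)=F(Q)$.

Second, let $\operatorname{diag}Q_i$ be the law of $(Y,Y)$ when $Y$ has law $Q_i$. Since $\int_0^1\sin^4(\pi s/2)\,ds=3/8$,

$$\mathbb E\big(Q_i^\xi\otimes Q_i^\xi\big)=\tfrac38\operatorname{diag}Q_i+\tfrac58\,Q_i\otimes Q_i.\tag{2.1}$$

Third, for $p,q\ge0$ and all angles $\alpha,\beta$, the triangle inequality in $\mathbb R^2$ gives

$$\Big(\sqrt{p\cos^2\alpha+q\sin^2\alpha}-\sqrt{p\cos^2\beta+q\sin^2\beta}\Big)^2\le p(\cos\alpha-\cos\beta)^2+q(\sin\alpha-\sin\beta)^2 .$$

Hence $Q_i^\xi$ is a $\pi/2$-Lipschitz function of $s_i$ for the Hellinger distance. At $s_i=0$ it does not depend on $x_i$. Consequently

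$$h(Q^\xi,Q^{\xi'})^2\le\frac{\pi^2}4\sum_i\varrho(\xi_i,\xi_i')^2 .$$

Let $\Lambda'$ be any other law for $\xi$, and couple it optimally with $\Lambda_Q$. By (1.3), the tensorized lemma and $\pi\sqrt5/2\le4$,

$$\Big|\int F(Q^\xi)\,d\Lambda'(\xi)-F(Q)\Big|\le a+4b\sqrt{H(\Lambda'|\Lambda_Q)}.\tag{2.2}$$

For $0\le\varepsilon\le1$, let $R_\varepsilon$ be the Markov operator that resamples each coordinate from $P_i$, independently with probability $\varepsilon$. Iterating (2.2) gives a bound on $R_\varepsilon f$ in which the dimension does not appear.

**Proposition 2.2.** *Assume (1.3). If $k\ge1$ is an integer and $(5/8)^k\le\varepsilon\le1$, then for every $\nu$ with $H(\nu|P)\le u$,*

$$\Big|\int R_\varepsilon f\,d\nu-F(P)\Big|\le ka+4b\sqrt{ku}.$$

*Proof.* Let first $\varepsilon=(5/8)^k$. Set $P^{(0)}=P$. Given the past, draw $\xi^j$ with law $\Lambda_{P^{(j-1)}}$, and set $P^{(j)}=(P^{(j-1)})^{\xi^j}$. Given $\xi^1,\dots,\xi^k$, draw $X$ and $X'$ independently with law $P^{(k)}$. Call $\mathbb P$ the resulting probability measure.

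The construction is independent across coordinates. By (2.1) and induction, $(X_i,X_i')$ has law $(1-\varepsilon)\operatorname{diag}P_i+\varepsilon P_i\otimes P_i$. Thus $X$ has law $P$, and

$$\mathbb E\big(F(P^{(k)})\mid X\big)=\mathbb E\big(f(X')\mid X\big)=R_\varepsilon f(X).$$

Let $\mathbb Q$ have density $\frac{d\nu}{dP}(X)$ with respect to $\mathbb P$. Then $H(\mathbb Q|\mathbb P)\le u$ and $\mathbb E_{\mathbb Q}F(P^{(k)})=\int R_\varepsilon f\,d\nu$.

Let $v_j$ be the entropy, relative to $\Lambda_{P^{(j-1)}}$, of the $\mathbb Q$-conditional law of $\xi^j$ given $\xi^1,\dots,\xi^{j-1}$. The chain rule gives $\sum_j\mathbb E_{\mathbb Q}v_j\le u$. Applying (2.2) conditionally at each step,

$$\big|\mathbb E_{\mathbb Q}F(P^{(k)})-F(P)\big|\le\sum_{j=1}^k\big(a+4b\,\mathbb E_{\mathbb Q}\sqrt{v_j}\big)\le ka+4b\sqrt{ku}.$$

For larger $\varepsilon$, write $R_\varepsilon=R_{\varepsilon'}R_{(5/8)^k}$ and replace $\nu$ by $\nu R_{\varepsilon'}$. This does not increase the entropy, since $P$ is invariant. $\square$

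Choosing the least admissible $k$, we obtain, for $0<\varepsilon\le1$,

$$\Big|\int R_\varepsilon f\,d\nu-F(P)\Big|\le K\Big(a\log\frac e\varepsilon+b\sqrt{u\log\frac e\varepsilon}\,\Big).\tag{2.3}$$

It remains to remove $R_\varepsilon$. There are three ways to do so, one for each term in the definition of $N$, and it suffices to prove Proposition 1.3 for each term separately.

The first is immediate. Let $d(x,y)$ be the Hamming distance. Applied to point masses, (1.3) reads

$$|f(x)-f(y)|\le a+b\sqrt{2d(x,y)}.\tag{2.4}$$

Hence $|f-R_\varepsilon f|\le a+b\sqrt{2\varepsilon n}$ everywhere. Together with (2.3) for $\varepsilon=\min(1,u/n)$, this proves Proposition 1.3 with $N=n/u$.

## 3. Chaos, dimension-free bounds and optimality

Let $f$ have degree $d$. Then

$$p(\varepsilon)=\int R_\varepsilon f\,d\nu-F(P)$$

is a polynomial in $\varepsilon$ of degree at most $d$. Put $\varepsilon_0=1/(d^2+1)$. By the extremal property of the Chebyshev polynomials,

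$$|p(0)|\le\cosh\big(d\operatorname{arccosh}(1+2/d^2)\big)\max_{[\varepsilon_0,1]}|p|\le\cosh(2)\max_{[\varepsilon_0,1]}|p|.$$

Bounding the maximum by (2.3) proves Proposition 1.3 with $N=\deg f$.

The last case, $N=L^2/b^2$ with $L=L(f)$, requires a regularization. Put $c=b/\sqrt u$ and

$$g(x)=\max_{y\in\Omega}\big[f(y)-c\,d(x,y)\big].$$

Changing one coordinate changes $g$ by at most $c$. By (2.4),

$$0\le g-f\le a+\frac{b^2}{2c}=a+\frac{b\sqrt u}2.\tag{3.1}$$

Moreover $L(g)\le L$. To see this, let $y$ achieve the maximum for $x$, and let $x'$ differ from $x$ only in coordinate $i$. If $y_i\ne x_i$, then $d(x',y)\le d(x,y)$, so $g(x')\ge g(x)$. If $y_i=x_i$, let $y'$ be obtained from $y$ by replacing $y_i$ with $x_i'$. Then $g(x)-g(x')\le f(y)-f(y')$. The same point $y$ serves for all $i$, which proves the claim.

Let $X$ have law $P$, and let $X^i$ be $X$ with its $i$-th coordinate resampled. The operators $R_{1-e^{-t}}$ form a reversible semigroup with Dirichlet form

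$$\mathcal E(\varphi,\psi)=\frac12\sum_i\mathbb E\big[\big(\varphi(X)-\varphi(X^i)\big)\big(\psi(X)-\psi(X^i)\big)\big].$$

Set $\rho_t=R_{1-e^{-t}}(d\nu/dP)$, which is positive for $t>0$, and $J_t=2\mathcal E(\rho_t,\log\rho_t)$. Differentiating the mean and the entropy along the semigroup gives, for $\varepsilon=1-e^{-\tau}$,

$$\int(g-R_\varepsilon g)\,d\nu=\int_0^\tau\mathcal E(g,\rho_t)\,dt,\qquad\int_0^\tau J_t\,dt\le2u.\tag{3.2}$$

For $p,q>0$, the quantity $\iota=(p-q)\log(p/q)$ is at least $(p-q)^2/(p+|p-q|)$. Therefore $|p-q|\le\sqrt{p\iota}+\iota$. By the symmetry between $X$ and $X^i$,

$$\mathcal E(g,\rho_t)=\sum_i\mathbb E\big[\big(g(X)-g(X^i)\big)_+\big(\rho_t(X)-\rho_t(X^i)\big)\big].$$

Apply the preceding bound with $p=\rho_t(X)$ and $q=\rho_t(X^i)$. The Cauchy–Schwarz inequality, with $L(g)\le L$ and $\mathbb E\rho_t(X)=1$, then yields

$$|\mathcal E(g,\rho_t)|\le L\sqrt{J_t}+cJ_t .$$

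From (3.1) and (3.2), we conclude that

$$\Big|\int(f-R_\varepsilon f)\,d\nu\Big|\le a+3b\sqrt u+L\sqrt{2\tau u}.$$

Take $\tau=\min(1,b^2/L^2)$, so that $\varepsilon\ge\tau/2$, and add (2.3). This completes the proof of Proposition 1.3, and with it the proofs of Theorems 1.1 and 1.2. $\square$

We turn to the necessity of the logarithm. The examples are modeled on the two standard ones of function theory, a lacunary series and a logarithm.

**Proposition 3.1.** *For all large even $n$, there are functions $f$ and $g$ on $\{0,1\}^n$ such that*

$$B(f)\le K,\quad V(f)^2\ge\frac{\log n}K,\qquad\text{and}\qquad V(g)\le K,\quad G(g)^2\ge\frac{\log n}K .$$

*Proof.* Let $S=\sum_ix_i$. For a product measure with parameters $p_i$, put $s^2=\sum_ip_i(1-p_i)$. For $|\theta|\le\pi$,

$$|\mathbb Ee^{\mathrm i\theta S}|\le e^{-2s^2\sin^2(\theta/2)}\le e^{-2s^2\theta^2/\pi^2}.\tag{3.3}$$

Take $f=\sum_{k=1}^r\cos(2^{-k}S)$, with $r=\lfloor\frac14\log_2n\rfloor$. Apply (3.3) to each $S-x_i$, whose variance is at least $s^2-\frac14$. It follows that, for $0<\theta\le1$, the first-order projection of $\cos\theta S$ has standard deviation at most $K\theta s\,e^{-2s^2\theta^2/\pi^2}$. The sum of these bounds over $\theta=2^{-k}$ is bounded uniformly in $s$. Hence $B(f)\le K$.

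Under the uniform measure, $s^2=n/4$. The frequencies $2^{-k}$, and the nonzero frequencies $2^{-k}\pm2^{-l}$, have absolute values in $[n^{-1/4},1]$. Thus (3.3) gives $\operatorname{Var}f=r/2+o(1)$.

Next take $g=\log(1+|S-n/2|)$. For a given product measure, set

$$D=1+s+|\mathbb ES-n/2|,\qquad W=\frac{1+|S-n/2|}D,\qquad\kappa=\frac D{1+s}.$$

Then $\mathbb EW\le1$. By (3.3) and Fourier inversion, every atom of $S$ has mass at most $K/(1+s)$, so $\mathbb P(W\le t)\le Kt\kappa$.

For $t\le\frac14$ we also have $\mathbb P(W\le t)\le16/\kappa^2$. This is trivial if $\kappa<2$. If $\kappa\ge2$, the event forces $|S-\mathbb ES|\ge D/4$, and Chebyshev's inequality applies. The two bounds together give $\mathbb P(W\le t)\le Kt^{2/3}$. Hence $\mathbb E\log^2W\le K$, and $V(g)\le K$.

Under the uniform measure, the same estimate gives $\mathbb Eg\ge\frac12\log n-K$, while $\mathbb P(g=0)\ge1/n$. Therefore $G(g)^2\ge(\mathbb Eg)^2/(2\log n)\ge(\log n)/K$. $\square$

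The upper bound of Theorem 1.2 is also attained at high levels of deviation. Let $n=k\ell$, with $\ell$ large and even, and add $k$ copies of $g$ on disjoint blocks of size $\ell$. The sum has $V\le K\sqrt k$, so $m(v)\le K\sqrt{kv}$ by (1.5).

Take $u=k\log\ell$ and $T=\log(e+\ell)$. Conditioning the uniform measure on the vanishing of all the copies gives $\Delta(u)\ge(k\log\ell)/K$. On the other hand,

$$T\,m(u/T)\le Kk\log\ell,\qquad m(u)\le Kk\sqrt{\log\ell}.$$

## 4. Two-sided bounds for a single measure

So far we have taken the worst case over all product measures. For one given measure on the discrete cube, the worst case can be replaced by an average over a random external field. Independence is then no longer needed.

Let $\mu$ be a probability measure on $\{0,1\}^n$. For $\theta\in\mathbb R^n$, let $\mu_\theta$ be the probability measure proportional to $e^{\langle\theta,x\rangle}\mu$. Assume that, for some $\eta>0$ and $A\ge1$,

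$$\operatorname{Cov}(\mu_\theta)\le\eta\,\mathrm{Id}\quad\text{for all }\theta,\qquad\mu(y)\le A^{d(x,y)}\mu(x)\quad\text{for all }x,y\in\operatorname{supp}\mu.\tag{4.1}$$

Product measures with parameters in $[\alpha,1-\alpha]$ satisfy (4.1) with $\eta=1/4$ and $A=1/\alpha$.

Set $\tau=1/(2\eta)$ and $T=\lceil16\eta\log(5n\sqrt A)\rceil$. Let $X$ have law $\mu$, and let $Y_j=\tau X+\sqrt\tau\,Z_j$, where the $Z_j$ are standard Gaussian vectors, independent of each other and of $X$. Put

$$\theta_k=\sum_{j=1}^k\Big(Y_j-\frac\tau2\mathbf 1\Big),\qquad\mathbf 1=(1,\dots,1).$$

By Bayes' formula, $\mu_{\theta_k}$ is the law of $X$ given $Y_1,\dots,Y_k$. This is Eldan's localization, in the form described by El Alaoui and Montanari (2022). Write $F(\theta)=\int f\,d\mu_\theta$, and define the mean-field gain at $\theta$ by

$$\Gamma_f(\theta)=\sup_{\theta'}\big[\,|F(\theta')-F(\theta)|-H(\mu_{\theta'}|\mu_\theta)\,\big].$$

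We compare the two quantities

$$\psi(f)=\log\int e^{|f-\int f d\mu|}\,d\mu,\qquad\chi(f)=\max_{1\le k\le T}\log\mathbb E\,e^{\Gamma_f(\theta_k)}.$$

**Theorem 4.1.** *Under (4.1), every function $f$ on $\{0,1\}^n$ satisfies*

$$\chi(f/2)\le\psi(f)\le\chi(2Tf)+\log2 .$$

Applied to the multiples of $f$, the theorem determines the Laplace transform of $|f-\int f\,d\mu|$, up to a factor $4T$ in its argument and a factor $2$ in its value.

*Proof.* We may assume that $\int f\,d\mu=0$. The variational formula for entropy gives $e^{\Gamma_f(\theta)}\le\int e^{|f-F(\theta)|}d\mu_\theta$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb Ee^{\Gamma_f(\theta_k)}\le\mathbb Ee^{|f(X)|+|F(\theta_k)|}\le\int e^{2|f|}d\mu .$$

This is the first inequality, applied to $2f$.

For the second, let $\Lambda$ be the conditional law of $\theta_k$ given $Y_1,\dots,Y_{k-1}$. The negative logarithm of its density has Hessian $\tau^{-1}\mathrm{Id}-\operatorname{Cov}(\mu_\theta)\ge\eta\,\mathrm{Id}$ at the point $\theta$. Such a measure satisfies $\frac\eta2W_2(\Lambda',\Lambda)^2\le H(\Lambda'|\Lambda)$ for every $\Lambda'$, with the Euclidean cost (Otto and Villani (2000)). By (4.1) and Taylor's formula, we also have $H(\mu_{\theta'}|\mu_\theta)\le\frac\eta2|\theta-\theta'|^2$. An optimal coupling therefore gives

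$$\Big|\int F\,d\Lambda'-\int F\,d\Lambda\Big|\le\int\Gamma_f\,d\Lambda+H(\Lambda'|\Lambda).$$

Here $\int F\,d\Lambda=F(\theta_{k-1})$. Put $D_k=F(\theta_k)-F(\theta_{k-1})$. Optimizing in $\Lambda'$ gives $\log\int e^{\pm D_k}d\Lambda\le\int\Gamma_f\,d\Lambda$. By Jensen's inequality, $\mathbb Ee^{|D_k|}\le2e^{\chi(f)}$ for $k\le T$. By convexity,

$$\mathbb E\,e^{|F(\theta_T)|/T}\le2e^{\chi(f)}.\tag{4.2}$$

It remains to recover $f$. On the support of $\mu$, consider the Markov kernel $M(x,y)=\mathbb E\big(\mu_{\theta_T}(y)\mid X=x\big)$. It preserves $\mu$, and $Mf(X)=\mathbb E\big(F(\theta_T)\mid X\big)$. Using $\mu_\theta(y)\le(\mu_\theta(y)/\mu_\theta(x))^{1/2}$ and computing a Gaussian integral, we get

$$M(x,y)\le\Big(\frac{\mu(y)}{\mu(x)}\Big)^{1/2}e^{-T\tau d(x,y)/8}\le(5n)^{-d(x,y)}.$$

Hence $\sum_{y\ne x}M(x,y)\le e^{1/5}-1\le\frac14$. We can thus write $M=\frac14(3\,\mathrm{Id}+M')$, where $M'$ is another Markov kernel preserving $\mu$. Inverting,

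$$\frac f2=\frac23\sum_{j\ge0}\Big(-\frac13\Big)^j(M')^jMf .$$

The right-hand side is a convex combination of the functions $\pm(M')^jMf$. Jensen's inequality and (4.2) now give

$$\int e^{|f|/2T}d\mu\le\int e^{|Mf|/T}d\mu\le\mathbb E\,e^{|F(\theta_T)|/T}\le2e^{\chi(f)}.$$

Replacing $f$ by $2Tf$ finishes the proof. $\square$

Neither function in Proposition 3.1 is monotone. We do not know whether the logarithm in Theorem 1.1 is needed for monotone functions on the cube.
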